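# Time Optimal Return on a Riemannian Manifold

Claude

*Autonomous unpublished manuscript*

***Abstract*—A particle on a complete Riemannian manifold is driven by a force of magnitude at most one and must come back to its starting point, with prescribed nonzero initial and final velocities. We compare the optimal time with its value in flat space. It never exceeds twice the flat time, and the factor two is sharp. It is at least the flat time for all data if and only if the manifold is simply connected and nonpositively curved. On such a manifold, its high-speed asymptotics is the flat formula with the ordinary angle replaced by the Tits angle. Nonnegative sectional curvature is equivalent to the opposite inequality at low speeds, for which we give an explicit range independent of the dimension. An example shows that this opposite inequality can fail at high speeds.**

## I. Introduction

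In Euclidean space, the maximum principle [1] gives the form of the time optimal control of a point mass, and the equations of motion can be integrated [2]. Koshelev [3] studied the case where the initial and final positions coincide. He described the optimal loops, solved the one-dimensional problem, and found by computation that the optimal time increases with the angle at the corner of the loop.

The return problem has a feature that a general transfer lacks. Both prescribed velocities belong to one tangent space, so the same data can be posed on a curved manifold and in its flat tangent space. We may therefore ask: *does curvature make the return faster or slower?*

Noakes [5] derived necessary conditions for curves of least maximal acceleration on a manifold. Sharp comparison theorems for unit-speed curves of bounded geodesic curvature, under an upper bound on the ambient curvature, are due to Alexander and Bishop [7], Ghomi [8], and Ghomi and Stavroulakis [9]. They rest on Reshetnyak's majorization theorem [6]. Section VI adapts their method to motion with variable speed. The comparison for nonnegative curvature and the high-speed limit need other arguments, because admissible loops must then be constructed with exactly prescribed velocities at both ends. We know of no earlier comparison of return times.

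Sections III and IV treat the flat problem and a bound valid on every complete manifold. Section V finds the first curvature correction for noncollinear velocities. Sections VI and VII concern simply connected manifolds of nonpositive curvature, and Sections VIII and IX concern nonnegative curvature.

## II. Formulation of the problem

Let $M$ be a smooth, complete, connected Riemannian manifold of dimension $n\ge2$, with distance $d$. Fix $p\in M$ and nonzero vectors $v_0,v_f\in T_pM$. A *return* is a curve with Lipschitz velocity that satisfies

$$
\begin{gathered}
\nabla_t\dot x=u,\qquad |u|\le1,\qquad T>0,\\
x(0)=x(T)=p,\qquad \dot x(0)=v_0,\qquad \dot x(T)=v_f .
\end{gathered}\tag{1}
$$

The condition $T>0$ excludes the trivial solution when $v_0=v_f$. Put

$$
w=(w_0,w_1)=(v_0,-v_f),\qquad a=|w_0|,\quad b=|w_1|,\quad \alpha=\angle(w_0,w_1).
$$

This is the angle $\alpha$ of [3]. Denote the least duration of a return by $T_M(w)$. Returns exist by Section IV. Their durations are bounded away from zero because $v_0\ne0$, so the minimum is attained by the Arzelà–Ascoli theorem.

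The optimal time for the same data in the Euclidean space $T_pM$ is denoted by $T_0(w)$. By rotation and orthogonal projection, it depends only on $a,b,\alpha$. We write $T_0(w)=\tau(\alpha)$ when the speeds are fixed.

Our convention is $\sec(X,Y)=\langle R(X,Y)Y,X\rangle$ for orthonormal $X,Y$. A *Hadamard manifold* is a complete simply connected manifold with $\sec\le0$. In an oriented plane, $X\wedge Y$ is the determinant.

## III. Solution of the flat problem

We derive the facts needed below by the classical method of moments [4]. The form of the control and the monotonicity of the polar angle appear in [3].

Put $\eta=-u$. In flat space the boundary conditions are equivalent to

$$
w_0=\int_0^T\Big(1-\frac tT\Big)\eta\,dt,\qquad w_1=\int_0^T\frac tT\,\eta\,dt. \tag{2}
$$

The pairs (2) with $|\eta|\le1$ form a compact convex set with support function $TN$, where

$$
N(A,B)=\int_0^1|(1-s)A+sB|\,ds .
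$$

Since $N$ is a norm, $T_0$ is its dual norm:

$$
T_0(w)=\max_{N(A,B)=1}\big(\langle A,w_0\rangle+\langle B,w_1\rangle\big).
$$

In particular, $T_0(\lambda w)=\lambda T_0(w)$ for $\lambda>0$.

Let $(A,B)$ be a maximizer, $T=T_0(w)$, and $Q(t)=(1-t/T)A+(t/T)B$. Every optimal control satisfies $T=\int\langle Q,\eta\rangle\le\int|Q|=T$. Hence $\eta=Q/|Q|$, and the optimal trajectory is unique. We denote it by $z(t)$ and put $v=\dot z$.

If $A,B$ are dependent, then $w_0,w_1$ are collinear. For the rest of this section let $A,B$ be independent, and orient their plane by $A\wedge B>0$. Then $\eta$ turns strictly counterclockwise through an angle less than $\pi$, and

$$
w_0\wedge w_1=\frac1T\iint_{s<t}(t-s)\,\eta(s)\wedge\eta(t)\,ds\,dt>0 .
$$

So this is exactly the case $0<\alpha<\pi$. The directions $\eta(0),\eta(T/2),\eta(T)$ and the normalization $N=1$ determine $(A,B)$. The maximizer is therefore unique, depends continuously on $w$, and equals the gradient of $T_0$. Rotating $w_0$ gives

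$$
\tau'(\alpha)=A\wedge w_0=\int_0^T\Big(1-\frac tT\Big)A\wedge\eta\,dt>0. \tag{3}
$$

Thus $\tau$ is strictly increasing on $[0,\pi]$, as observed in [3].

To estimate the loop, put $G_-=\int_0^t s\,\eta\,ds$ and $G_+=\int_t^T(T-s)\eta\,ds$. Then

$$
Tz=(T-t)G_-+tG_+,\qquad Tv=G_+-G_- .
$$

Consequently

$$
r:=|z|\le \tfrac12t(T-t),\qquad |v|\le \tfrac12T, \tag{4}
$$

and

$$
T\,z\wedge v=G_-\wedge G_+,\qquad T\,v\wedge u=G_-\wedge\eta+\eta\wedge G_+ .
$$

For $0<t<T$, the vectors $G_-,\eta(t),G_+$ lie in this order between $A$ and $B$. Using $|G_\pm|\le T^2/2$ and $\sin(\beta+\gamma)\le\sin\beta+\sin\gamma$, we obtain

$$
0<z\wedge v\le\tfrac12T^2\,v\wedge u. \tag{5}
$$

Let $m$ be the unit bisector of the angle between $A$ and $B$. Let $\theta\in(-\pi/2,\pi/2)$ be the polar angle of $z$ measured from $m$. The functions $r,\theta$ are smooth on $[0,T]$, since $z/(t(T-t))$ is smooth and does not vanish. As $r^2\dot\theta=z\wedge v$, the angle increases from some $\theta_0$ to $\theta_1=\theta_0+\alpha$. The loop is thus simple, has positive curvature by (5), and has one corner of angle $\alpha<\pi$. It bounds a compact convex region $D\subset T_pM$.

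The function $h=\langle z,m\rangle=r\cos\theta$ is concave and vanishes at both ends. Hence $|\dot h|\le h/\min(t,T-t)$, and (4) gives

$$
z\wedge v\le h|v|+r|\dot h|\le Th .
$$

Concavity also gives $h\le ta\cos\theta_0$ and $h\le(T-t)b\cos\theta_1$, where $a,b\le T/2$. With $c=\min(\cos\theta_0,\cos\theta_1)$, it follows that

$$
r\dot\theta\le T\cos\theta,\qquad S:=\int_0^Tr^2\dot\theta\,dt\le\tfrac14T^4c. \tag{6}
$$

## IV. One-dimensional case

For collinear data we regard $w_0,w_1$ as scalars, and $\eta=\pm\operatorname{sign}(t_*-t)$ with $t_*\in[0,T]$. By (2), $|w_0+w_1|=|2t_*-T|$ and $|w_0-w_1|=2t_*(T-t_*)/T$. Thus $T^2-2T|w_0-w_1|=(w_0+w_1)^2$, and

$$
\tau(0)=|a-b|+\sqrt{2(a^2+b^2)},\qquad \tau(\pi)=a+b+\sqrt{2(a^2+b^2)}. \tag{7}
$$

These motions can be performed along a geodesic, so $T_M\le T_0$ for collinear data. The second value in (7) also bounds the time for all other data.

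**Theorem 1.** *On every complete manifold, $T_M(w)\le\tau(\pi)\le2T_0(w)$.*

*Proof.* Brake along the geodesic in the direction $w_0$. This takes time $a$ and ends at $\exp_p(aw_0/2)$. Next move from rest to rest along a shortest geodesic to $\exp_p(bw_1/2)$. Its length is at most $(a^2+b^2)/2$, so this takes time at most $\sqrt{2(a^2+b^2)}$. Finally, accelerate back along the geodesic of $w_1$ for time $b$, arriving at $p$ with velocity $v_f$.

For the second inequality, use $\tau(\pi)-\tau(0)=2\min(a,b)\le\tau(0)\le\tau(\alpha)$. ∎

## V. Low velocities

We identify tangent spaces along each radial geodesic $\sigma\mapsto\exp_p(\sigma y)$, $0\le\sigma\le1$, with $T_pM$ by parallel transport. If a vector field along $\exp_p y(t)$ is represented by $V(t)$, its covariant derivative is represented by

$$
\dot V+\int_0^1R\big(y,J(\sigma)\big)V\,d\sigma,\qquad J(\sigma)=\partial_t\exp_p(\sigma y). \tag{8}
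$$

To see this, extend the field in parallel along the radial geodesics and integrate the commutation formula for $\nabla_\sigma\nabla_t$.

**Theorem 2.** *Let $0<\alpha<\pi$, and let $k$ be the sectional curvature of the plane spanned by $v_0,v_f$. As $\lambda\to0+$,*

$$
T_M(\lambda w)=\lambda T_0(w)-\lambda^5\,k\iint_D\ell+o(\lambda^5), \tag{9}
$$

*where the affine function $\ell(y)=A\wedge w_0+\dot Q\wedge y$ is positive on $D$.*

*Proof.* Write $x(\lambda t)=\exp_p(\lambda^2y(t))$, and represent the velocity $\dot x(\lambda t)$ by $\lambda V(t)$. The Jacobi equation and (8) give $\dot y=V+f_1$ and $\dot V=u+f_2$, where, uniformly on bounded sets,

$$
f_1=\tfrac16\lambda^4R_p(V,y)y+O(\lambda^6),\qquad f_2=-\tfrac12\lambda^4R_p(y,V)V+O(\lambda^6).
$$

Start from $(0,w_0)$. Integration shows that the terminal conditions at the rescaled time $T$ are equivalent to (2) with $w$ replaced by $w+\Delta$, where

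$$
\Delta=\int_0^T\Big(\big(1-\tfrac tT\big)f_2+\tfrac1Tf_1,\ \ \tfrac tTf_2-\tfrac1Tf_1\Big)dt=O(\lambda^4).
$$

For an upper bound, let $w'$ range over a small closed ball about $w$. Apply the flat optimal control for $w'$ to the perturbed system, for time $T_0(w')$. For small $\lambda$, the continuous map $w'\mapsto w+\Delta$ takes the ball into itself. A Brouwer fixed point gives a return of rescaled duration $T_0(w+\Delta)$.

For a lower bound, take an optimal return. Its control satisfies (2) for $w+\Delta$, with its own $\Delta$, so its rescaled duration is at least $T_0(w+\Delta)$.

In both cases the durations tend to $T_0(w)$. By compactness and uniqueness of the flat optimum, $(y,V)\to(z,v)$ uniformly. Since $\nabla T_0=(A,B)$, both bounds equal

$$
T_0(w)+\int_0^{T_0(w)}\big(\langle Q,f_2\rangle-\langle\dot Q,f_1\rangle\big)dt+o(\lambda^4),
$$

with $f_1,f_2$ evaluated on $(z,v)$.

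For vectors in the plane of the loop, $\langle R_p(X,Y)Z,W\rangle=k(X\wedge Y)(W\wedge Z)$. The coefficient of $\lambda^4$ is therefore

$$
-k\int(z\wedge v)\Big(\tfrac12Q\wedge v-\tfrac16\dot Q\wedge z\Big)dt .
$$

Since $Q\wedge u=0$ and $\dot Q$ is constant, $Q\wedge v=\ell(z)$. The second factor of the integrand is thus

$$
\tfrac12A\wedge w_0+\tfrac13\dot Q\wedge z=\int_0^1\ell(\sigma z)\,\sigma\,d\sigma ,
$$

which proves (9). Finally, $\ell(z)=|Q|\,v\wedge u>0$ by (5), and $\ell(0)>0$ by (3). So $\ell$ is positive on $\partial D$ and hence on $D$. ∎

## VI. Nonpositive curvature

**Theorem 3.** *The inequality $T_M(w)\ge T_0(w)$ holds for all $p$ and $w$ if and only if $M$ is a Hadamard manifold. On a Hadamard manifold, equality holds for given data with $0<\alpha<\pi$ if and only if $\exp_p$ preserves distances on $D$.*

We use Reshetnyak's theorem [6]. For every closed rectifiable curve in a Hadamard manifold, there are a compact convex plane set and a 1-Lipschitz map $\Psi$ of that set into the manifold which carries its boundary onto the curve, preserving arc length. The set may degenerate to a segment whose boundary is traversed in both directions.

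Majorization is known not to increase geodesic curvature [7–9]. We need the following version for accelerations, which allows the particle to stop.

**Lemma.** *Let $x$ be a curve on a compact interval with $|\nabla_t\dot x|\le1$. Let $y$ be a Lipschitz plane curve with $|\dot y|=|\dot x|$ almost everywhere and $|y(t)-y(t')|\ge d(x(t),x(t'))$ for all $t,t'$. Then $\dot y$ is 1-Lipschitz.*

*Proof.* Fix $t$ and use a parallel frame along $x(t+s)$, $0\le s\le h$. Let $V(s)$ be the velocity, and let $X(s)$ and $H(s)$ be the gradient and Hessian of $\frac12d^2(x(t),\cdot)$ at $x(t+s)$. Then

$$
X'=HV,\qquad HX=X,\qquad H=\mathrm{Id}+O(s^2),\qquad X=sV+O(s^2).
$$

Hence $X'-V=(H-\mathrm{Id})(V-X/s)=O(s^3)$. It follows that

$$
d^2(x(t),x(t+h))=|X(h)|^2=\Big|\int_0^hV\Big|^2+O(h^5),
$$

uniformly in $t$. Let $\bar v$ be the mean of $\dot y$ on $[t,t+h]$. Since $V$ is 1-Lipschitz,

$$
\begin{aligned}
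\int_t^{t+h}|\dot y-\bar v|^2&\le\int_0^h|V|^2-\frac1h\Big|\int_0^hV\Big|^2+O(h^4)\\
&=\frac1{2h}\iint|V(s)-V(s')|^2\,ds\,ds'+O(h^4)\le\frac{h^3}{12}+O(h^4).
\end{aligned}
$$

Put $\chi(s)=6s(h-s)/h^3$ and $y_h(t)=\int_0^h\chi(s)y(t+s)\,ds$. Then

$$
\ddot y_h(t)=-\int_0^h\chi'(s)\big(\dot y(t+s)-\bar v\big)ds,\qquad \int_0^h\chi'^2=\frac{12}{h^3}.
$$

The Cauchy–Schwarz inequality gives $|\ddot y_h|^2\le1+O(h)$. Let $h\to0$. ∎

*Proof of Theorem 3.* Let $M$ be Hadamard, and let $x$ be a return of duration $T$. Parametrize its majorizing curve $y$ so that $\Psi\circ y=x$ and the arc lengths agree. By the lemma, $y$ is a flat return with speeds $a,b$ and some angle $\tilde\alpha$. Divide

$$
|y(s)-y(T-s)|\ge d\big(x(s),x(T-s)\big) \tag{10}
$$

by $s$ and let $s\to0$. This gives $\tilde\alpha\ge\alpha$, so by (3)

$$
T\ge\tau(\tilde\alpha)\ge\tau(\alpha). \tag{11}
$$

Conversely, suppose that $T_M\ge T_0$ for all data. Theorem 2 gives $\sec\le0$. If $M$ were not simply connected, it would contain a geodesic loop of some length $L>0$. Traversing it at speed $a$ takes time $L/a$, whereas $T_0\ge2a$ by (3) and (7). This is a contradiction for large $a$.

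For the equality case we follow the argument of [8, Secs. 3, 4]. If $T=\tau(\alpha)$ and $0<\alpha<\pi$, then $\tilde\alpha=\alpha$. By uniqueness we may identify $y$ with $z$ and the domain of $\Psi$ with $D$.

For $0<t_1<t_2<T$, close the arc $x|_{[t_1,t_2]}$ by its chord and majorize again. The resulting plane arc $y_1$ has the same speed as $z$, and $|\ddot y_1|\le1=|\ddot z|$. Its curvature is therefore at most that of $z$. Schur's theorem, valid for arcs of finite total curvature [10, Sec. 5], says that an arc nowhere more curved than a convex arc of equal length has a chord at least as long. Thus

$$
|z(t_1)-z(t_2)|\le|y_1(t_1)-y_1(t_2)|\le d\big(x(t_1),x(t_2)\big).
$$

The last inequality holds because the rest of the new majorizing curve has length $d(x(t_1),x(t_2))$.

So $\Psi$ preserves distances on $\partial D$. Any two points of $D$ lie on a chord, and $\Psi$ is 1-Lipschitz, so it preserves all distances. Then $\exp_p^{-1}\circ\Psi$ preserves inner products and extends to a linear isometry of the plane. This isometry fixes $w_0,w_1$, because $\Psi\circ z=x$. Hence $\Psi=\exp_p$ on $D$.

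Conversely, if $\exp_p$ preserves distances on $D$, it is a totally geodesic isometric embedding of $D$. It then carries $z$ to a return. ∎

## VII. High velocities

On a Hadamard manifold, the *Tits angle* $\alpha_\infty\in[\alpha,\pi]$ between the rays in the directions $w_0,w_1$ is given by

$$
\lim_{L\to\infty}\frac{d(\exp_pLw_0,\exp_pLw_1)}{L}=\big(a^2+b^2-2ab\cos\alpha_\infty\big)^{1/2}. \tag{12}
$$

It is the supremum of the comparison angles at $p$ between points of the two rays. It defines a metric on the boundary at infinity, in which points at distance less than $\pi$ are joined by a geodesic [11, II.9.8, II.9.13].

**Theorem 4.** *On a Hadamard manifold, for every $w$,*

$$
\lim_{\lambda\to\infty}\frac{T_M(\lambda w)}\lambda=\tau(\alpha_\infty).
$$

*Proof. Lower bound.* Let $x$ be an optimal return for $\lambda w$, with majorizing curve $y$ of angle $\tilde\alpha$. Fix $L$ and put $s=L/\lambda$. In the time variable $\lambda t$ the acceleration is at most $\lambda^{-2}$, so $x(s)\to\exp_pLw_0$ and $x(T-s)\to\exp_pLw_1$. Also,

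$$
|y(s)-y(T-s)|\le L\big(a^2+b^2-2ab\cos\tilde\alpha\big)^{1/2}+s^2 .
$$

Use (10), and let first $\lambda$ and then $L$ tend to infinity. By (12), $\liminf\tilde\alpha\ge\alpha_\infty$. The lower bound follows from (11).

*Upper bound.* If $\alpha_\infty$ is $0$ or $\pi$, Section IV applies. Otherwise, let $\Sigma$ be a flat sector of angle $\alpha_\infty$, with vectors $\bar w_0,\bar w_1$ of lengths $a,b$ on its sides. Join the ends of our two rays by a geodesic at infinity. Map each ray of $\Sigma$ isometrically onto the ray from $p$ to the corresponding point of that geodesic. The resulting map $\Psi:\Sigma\to M$ is 1-Lipschitz, and

$$
\lambda^{-2}d\big(\Psi(\lambda^2y),\Psi(\lambda^2y')\big)\to|y-y'|. \tag{13}
$$

The image of a flat loop under $\Psi$ need not have bounded acceleration. We shall replace it by a curve that tracks it.

Let $z$ be the flat optimum for $\bar w$, of duration $T=\tau(\alpha_\infty)$. Fix a smooth $\chi:[0,T]\to[0,1]$ equal to $1$ near $0$ and to $0$ near $T$. For $\delta>0$, put $\bar T=T+2\delta$ and

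$$
\bar z(t)=\begin{cases}
t\bar w_0,&0\le t\le\delta,\\
\big(z+\delta\chi\bar w_0+\delta(1-\chi)\bar w_1\big)(t-\delta),&\delta\le t\le T+\delta,\\
(\bar T-t)\bar w_1,&T+\delta\le t\le\bar T .
\end{cases}
$$

This is a $C^{1,1}$ curve in $\Sigma$ with $|\ddot{\bar z}|\le\Lambda$, where $\Lambda=1+O(\delta)$.

Let $M_\lambda$ be $M$ with the distance $d_\lambda=\lambda^{-2}d$, and put $o_\lambda(t)=\Psi(\lambda^2\bar z(t))$. Write $\mathcal E(x)=\frac12\int_0^{\bar T}|\dot x|^2$. Among loops at $p$ in $M_\lambda$, minimize

$$
\mathcal E(x)+\Lambda\int_0^{\bar T}\big(d_\lambda^2(x,o_\lambda)+\kappa^2\big)^{1/2}dt,\qquad 0<\kappa\le1 .
$$

A minimizer exists by the direct method. Its Euler–Lagrange equation bounds its acceleration by $\Lambda$. Comparison with $o_\lambda$ bounds the minimum by $\mathcal E(\bar z)+\Lambda\kappa\bar T$. Its speed is therefore bounded independently of $\kappa$ and $\lambda$. Letting $\kappa\to0$ along a subsequence, we obtain a loop $x_\lambda$ with $|\nabla_t\dot x_\lambda|\le\Lambda$ and

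$$
\mathcal E(x_\lambda)+\Lambda\int d_\lambda(x_\lambda,o_\lambda)\,dt\le\mathcal E(\bar z). \tag{14}
$$

Wherever $x_\lambda\ne o_\lambda$, it satisfies $\nabla_t\dot x_\lambda=\Lambda\operatorname{grad}d_\lambda(\cdot,o_\lambda)$.

We claim that $\rho_\lambda(t)=d_\lambda(x_\lambda(t),o_\lambda(t))$ tends to zero for each $t$. Take any sequence $\lambda\to\infty$ and an ultralimit of the pointed spaces $(M_\lambda,p)$. This is a complete CAT(0) space [11, II.3.10]. By (13) it contains $\Sigma$ as a closed convex subset, and $o_\lambda$ converges to $\bar z$. The energy is a supremum of sums over partitions, so (14) passes to the limit curve $x_\infty$.

The nearest-point projection onto $\Sigma$ is 1-Lipschitz [11, II.2.4]. The projection $y$ of $x_\infty$ therefore satisfies

$$
\mathcal E(y)+\Lambda\int|y-\bar z|\le\mathcal E(\bar z).
$$

On the other hand, $y=\bar z$ at the ends, and integration by parts gives

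$$
\mathcal E(y)\ge\mathcal E(\bar z)-\Lambda\int|y-\bar z|+\mathcal E(y-\bar z).
$$

Thus $y=\bar z$. Then $\mathcal E(x_\infty)\ge\mathcal E(\bar z)$, and the limit of (14) forces $x_\infty=\bar z$. This proves the claim.

It remains to check the end velocities. On $[0,\delta]$ the curve $o_\lambda$ is a geodesic. Since the distance is jointly convex, $\ddot\rho_\lambda\ge\Lambda$ there wherever $\rho_\lambda>0$. If $\dot x_\lambda(0)\ne\dot o_\lambda(0)$, then $\rho_\lambda$ is positive just after $0$. The differential inequality then keeps it positive and gives $\rho_\lambda(\delta)\ge\Lambda\delta^2/2$. This is impossible for large $\lambda$. The same argument applies at $\bar T$, so both end velocities are exact.

Now regard $x_\lambda$ as a curve in $M$ and stretch time by the factor $\lambda\sqrt\Lambda$. We obtain a return for $\lambda'w$, where $\lambda'=\lambda/\sqrt\Lambda$, of duration $\lambda'\Lambda\bar T$. Let $\lambda\to\infty$ and then $\delta\to0$. ∎

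In hyperbolic space, $\alpha_\infty=\pi$ whenever $\alpha>0$. The first bound in Theorem 1 is therefore asymptotically attained for every such $w$. Taking $a=b$ and $\alpha\to0$ shows, by (7), that the factor two cannot be lowered.

## VIII. Nonnegative curvature

The expansion (9) does not decide the comparison on planes with $k=0$, and it was proved only for fixed $w$. The next result is an exact inequality, uniform in the data. It involves neither the dimension, the injectivity radius, nor derivatives of the curvature.

**Theorem 5.** *Let $T_*=a+b+\sqrt{2(a^2+b^2)}$. Suppose that $0\le\sec\le K$ on the closed ball of radius $T_*^2/8$ about $p$, and that $KT_*^4\le1$. Then $T_M(w)\le T_0(w)$.*

In particular, if $0\le\sec\le K$ on $M$, the inequality holds whenever $a,b\le\frac14K^{-1/4}$. Together with Theorem 2, this shows that *$\sec\ge0$ on $M$ if and only if, at every point, $T_M\le T_0$ for all sufficiently small velocities.*

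*Proof.* By Section IV we may assume $0<\alpha<\pi$. We transfer flat loops to $M$, keeping their radial and transverse speeds, and then select one with the correct final direction.

*Jacobi field estimates.* Let $\omega,e\in T_pM$ be orthonormal and $0\le r\le T_*^2/8$. Along $\exp_p(\sigma r\omega)$, put $\mathcal RX=r^2R(X,\omega)\omega$. Then $0\le\mathcal R\le\varepsilon$, where $\varepsilon=Kr^2\le1/64$. Let $Y$ be the unique solution of

$$
Y''+\mathcal RY=0,\qquad Y(0)=0,\quad Y(1)=e .
$$

It is orthogonal to $\omega$, and $Y'(0)=e+f$, $Y'(1)=e-g$, where

$$
f=\int_0^1(1-\sigma)\mathcal RY\,d\sigma,\qquad g=\int_0^1\sigma\,\mathcal RY\,d\sigma .
$$

Put

$$
I=\int_0^1\langle\mathcal RY,Y\rangle\,d\sigma,\quad \delta=(\varepsilon I/3)^{1/2},\quad E=\langle g,e\rangle,\quad \Omega=r^2\int_0^1R(\omega,Y)\,d\sigma .
$$

We claim that

$$
|f|,|g|\le\delta\le\frac\varepsilon2,\qquad E\ge\Big(1-\frac\varepsilon3\Big)I,\qquad \langle f,e\rangle\ge0,\qquad |\Omega e|\le2\delta. \tag{15}
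$$

Since $|\mathcal RY|^2\le\varepsilon\langle\mathcal RY,Y\rangle$, both $F=\int(1-\sigma)|\mathcal RY|$ and $\int\sigma|\mathcal RY|$ are at most $\delta$. The Dirichlet Green function on $[0,1]$ is at most $\sigma(1-\sigma')$, so

$$
|Y-\sigma e|\le\sigma F\le\sigma\delta .
$$

Hence $I\le\varepsilon(1+\delta)^2/3$. This gives $\delta\le\varepsilon(1+\delta)/3$, and so $\delta\le\varepsilon/2$. Next,

$$
E=I-\int\langle\mathcal RY,Y-\sigma e\rangle\ge I-\delta^2 .
$$

With $I_1=\int\frac{1-\sigma}\sigma\langle\mathcal RY,Y\rangle$, we similarly have $\langle f,e\rangle\ge I_1-F^2$. The Cauchy–Schwarz inequality gives $F^2\le\varepsilon I_1/6$, so $\langle f,e\rangle\ge0$.

The symmetric operator $X\mapsto R(X,Y)Y$ lies between $0$ and $K|Y|^2$. Therefore

$$
r^2|R(\omega,Y)Y|\le|Y|\big(\varepsilon\langle\mathcal RY,Y\rangle\big)^{1/2}.
$$

Polarization and the Bianchi identity give the standard bound $|R(X,Y)Z|\le\frac43K|X||Y||Z|$. Writing $e=Y/\sigma+(e-Y/\sigma)$, we obtain

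$$
|\Omega e|\le\big(\sqrt3+\tfrac23\varepsilon\big)(1+\delta)\delta\le2\delta .
$$

This proves (15).

*Transfer of a flat loop.* Put $\omega_0=w_0/a$, and let $\zeta\ne\pm\omega_0$ be a unit vector. Take the flat optimum for the data $(w_0,b\zeta)$, with the notation of Section III. Its duration satisfies $T\le T_*$.

Let $\nu$ be the rotation of $m$ through $\pi/2$ in the plane of this loop. On the unit sphere of $T_pM$, use the latitude $\varphi$ with pole $\nu$:

$$
\omega=\cos\varphi\,\mu+\sin\varphi\,\nu,\qquad e=-\sin\varphi\,\mu+\cos\varphi\,\nu,
$$

where $\mu\perp\nu$ is a unit vector. With $f=f(r(t),\omega,e)$ as above, solve

$$
\dot\omega=\dot\theta\,(e+f),\qquad\omega(0)=\omega_0, \tag{16}
$$

and put $x=\exp_p(r\omega)$. Let a superscript $\perp$ denote the component orthogonal to both $\omega$ and $e$. Equation (16) reads

$$
\dot\varphi=\dot\theta\big(1+\langle f,e\rangle\big),\qquad \cos\varphi\,\dot\mu=\dot\theta f^\perp,
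$$

with $\varphi(0)=\theta_0$ and $\mu(0)=m$. By (6), (15) and $\cos\theta\ge c$,

$$
0\le\varphi-\theta\le\frac{KS}2\le\frac c8,\qquad \cos\varphi\ge\frac78\cos\theta,\qquad \int|\dot\mu|\,dt\le\frac{KS}c\le\frac14. \tag{17}
$$

The solution thus avoids the poles and exists on $[0,T]$.

The Jacobi field in (8) is $J=\sigma\dot r\,\omega+r\dot\theta\,Y$. So $\dot x$ is represented by $\dot r\,\omega+r\dot\theta\,e$. In particular, $x$ is a loop at $p$ with initial velocity $w_0$ and final velocity $-b\,\omega(T)$.

*The acceleration.* The operator $\Omega$ is skew and $\Omega\omega=-f-g$. Also $\dot e=-\dot\varphi\,\omega-\dot\theta\tan\varphi\,f^\perp$. Formula (8) gives

$$
\nabla_t\omega=\dot\theta(e-g),\qquad
\nabla_te=\dot\theta\big(-(1-E)\omega+(\Omega e)^\perp-\tan\varphi\,f^\perp\big).
$$

Consequently

$$
\nabla_t\dot x=(\ddot r-r\dot\theta^2)\omega+(r\ddot\theta+2\dot r\dot\theta)e-E\dot\theta(\dot r\,e-r\dot\theta\,\omega)+\dot\theta Z,
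$$

where

$$
Z=-\dot r\,g^\perp+r\dot\theta\big((\Omega e)^\perp-\tan\varphi\,f^\perp\big).
$$

The first two coefficients are the polar components of the flat control $u$, which has length one. Hence

$$
|\nabla_t\dot x|^2=1-2E\dot\theta\,(v\wedge u)+\dot\theta^2\big(E^2|v|^2+|Z|^2\big). \tag{18}
$$

By (4), (6), (15) and (17), we have $E|v|\le\delta T/2$ and $|Z|\le(\frac12+1+\frac87)\delta T\le3\delta T$. Using (5), we bound the last term of (18) by

$$
10\,\delta^2T^2\dot\theta^2=\tfrac{10}3KT^2I\dot\theta\,(z\wedge v)\le\tfrac53KT^4I\dot\theta\,(v\wedge u).
$$

Since $KT^4\le1$ and $2E\ge\frac53I$, it follows that $|\nabla_t\dot x|\le1$.

*The final direction.* Put $\Phi(\zeta)=\omega(T)$. This map is continuous for $\zeta\ne\pm\omega_0$, because $A,B,T$ are. Joining $\omega(T)$ to $\zeta$ along a meridian and then along a parallel, we find from (17) that

$$
\angle(\Phi(\zeta),\zeta)\le\frac{KS}2+\frac{KS}c\cos\theta_1\le\frac32KS+\frac14|\cos\theta_1-\cos\theta_0|<1. \tag{19}
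$$

As $\zeta\to\omega_0$, we have $\theta_1-\theta_0\to0$ and hence $S\to0$. As $\zeta\to-\omega_0$, we have $\theta_0\to-\pi/2$ and $\theta_1\to\pi/2$, and again $S\to0$ by (6). Thus (19) shows that $\Phi$ extends continuously to the whole sphere, fixing $\pm\omega_0$.

The extension never sends a point to its antipode. It is therefore homotopic to the identity, and so it is surjective. Choose $\zeta$ with $\Phi(\zeta)=w_1/b$. Then $\zeta\ne\pm\omega_0$, and the corresponding curve $x$ is a return for $w$.

Angular distance is at least the difference of latitudes, so (17) gives

$$
\alpha\ge\varphi(T)-\varphi(0)\ge\theta_1-\theta_0 .
$$

By (3), the duration $T=\tau(\theta_1-\theta_0)$ is at most $\tau(\alpha)$. ∎

## IX. An example

A restriction on the speeds in Theorem 5 is necessary. Positive curvature can act as a lens that sends two nearby directions far apart.

Take a flat cone of total angle $4\pi/3$, and let $\rho$ be the distance from its vertex. Round it off inside the cap $\rho\le1$ to obtain a smooth complete convex surface $M$. Place $p$ at $\rho=5$ and polar angle $0$. Let $w_0,w_1$ be unit vectors at angles $\pm\pi/12$ to the direction of the vertex, so that $\alpha=\pi/6$.

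The geodesics of $w_0,w_1$ miss the cap, and their polar angles tend to $\pm11\pi/12$. The difference is congruent to $\pi/2$ modulo $4\pi/3$. We claim that

$$
\liminf_{\lambda\to\infty}\frac{T_M(\lambda w)}\lambda\ge\tau(\pi/2)>\tau(\pi/6)=T_0(w). \tag{20}
$$

Since $\tau(\pi/2)<\tau(\pi)=4$, it suffices to consider a sequence of returns with $T/\lambda\to T'<4$. In the time variable $\lambda t$, their initial and final arcs converge to the two geodesics on bounded intervals. These geodesics never come back to $p$, so $\lambda T\to\infty$.

Let $L\to\infty$ sufficiently slowly, and put $t_0=L/\lambda$ and $t_1=T-L/\lambda>t_0$. At these two times $\rho\to\infty$ and $\rho=o(\lambda^2)$. The radial velocities are $\lambda(1+o(1))$ and $-\lambda(1+o(1))$, the transverse velocities are $o(\lambda)$, and the polar angles tend to $\pm11\pi/12$.

Develop the motion into the plane from $t_0$ onward. At time $t_0+s$, its coordinate along the radial direction at $t_0$ is at least

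$$
\rho(t_0)+\lambda(1-o(1))s-s^2/2 .
$$

Because $T'<4$, this is at least $\rho(t_0)$ for $s\le T/2$. So the first half of the arc $[t_0,t_1]$ avoids the cap, and its polar angle changes by less than $\pi/2$. The same holds for the second half, by time reversal.

The whole arc therefore develops into a plane curve whose polar angle changes by less than $\pi$. By the congruence above, the magnitude of this change tends, along a subsequence, to $\pi/2$ or $5\pi/6$. Moreover $\ddot\rho\ge-1$ on the arc, so $T'\ge2$.

Divide lengths by $\lambda^2$ and times by $\lambda$. A subsequence converges to a flat return of duration $T'$, with unit end speeds and angle $\pi/2$ or $5\pi/6$. By (3), $T'\ge\tau(\pi/2)$, which proves (20).

## Conclusions

The function $\tau(\alpha)$ computed in [3] governs the return problem in curved spaces as well. Its largest value bounds the return time on every complete manifold. On a Hadamard manifold, $T_M(\lambda w)/\lambda$ lies between $\tau(\alpha)$ and $\tau(\pi)$. It tends to $\tau(\alpha)$ at low speed and to $\tau(\alpha_\infty)$ at high speed, and the lower bound for all data characterizes these manifolds.

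Nonnegative curvature is characterized by the opposite inequality at low speeds, but it can delay a fast return. We have not optimized the constant in the condition $KT_*^4\le1$. We also do not know whether $T_M(w)\le\tau(\alpha_\infty)$ holds at every speed on a Hadamard manifold.
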